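# EXACT SUBDIFFERENTIAL CALCULUS VIA SUPREMUM FUNCTIONS: CONVERSES OF THE ROBINSON–URSESCU AND KREIN–ŠMULIAN THEOREMS FOR DUALS WITH BOUNDED RESOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a quasi-complete locally convex space whose weak* dual has a bounded resolution. This countability condition holds for metrizable spaces, (DF)-spaces, (LF)-spaces, and the usual spaces of distributions. We prove that the standard core condition yields closure-free subdifferential and duality formulas on $X$, for all barrelled perturbation spaces, if and only if $X$ is a Fréchet space in a finer topology or a countable union of weakly compact convex sets. The same alternative characterizes the open mapping theorem for closed convex relations from $X$ into barrelled spaces. In every other case, a supremum of countably many linear functionals produces an infinite duality gap. Consequently, a barrelled space whose dual has a bounded resolution satisfies the Krein–Šmulian theorem if and only if it is a Fréchet space or the strong dual of a reflexive Fréchet space.

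**Key words.** convex subdifferential, pointwise supremum function, calculus rules, Robinson–Ursescu theorem, Krein–Šmulian theorem

**AMS subject classifications.** 52A41, 46A30, 46A08, 90C25

## 1. Introduction.

Subdifferential calculus has two kinds of rules. Those of the first kind involve approximate subgradients and weak* closures, and hold in every locally convex space $X$. Those of the second kind are exact and provide multipliers, but they depend on hypotheses about the data and the space. This paper asks which spaces support rules of the second kind.

For the supremum $f$ of an arbitrary family of lower semicontinuous (lsc) convex functions $f_t$, $t\in T$, Hantoute, López, and Zălinescu [7, Thm. 4] proved that

$$\partial f(z)=\bigcap_{L,\ \varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{f_t(z)\ge f(z)-\varepsilon}\partial_\varepsilon f_t(z)+\mathrm N_{L\cap\operatorname{dom}f}(z)\Big),$$

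where $L$ runs over the finite-dimensional subspaces containing $z$. Later developments can be found in [3] and [5]. From this formula they recovered the rule of Hiriart-Urruty and Phelps [8]: if $A:X\to Y$ is linear and continuous, and $g$ and $f$ are proper lsc convex functions on $X$ and $Y$, then

$$\partial(g+f\circ A)(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon g(z)+A^*\partial_\varepsilon f(Az)\big).\tag{1}$$

Their paper ends by passing from (1) to the exact rule

$$\partial(g+f\circ A)(z)=\partial g(z)+A^*\partial f(Az)\tag{2}$$

under a continuity assumption, and by pointing to weaker regularity conditions. The standard one, with $\theta$ denoting the origin, is

$$\theta\in\operatorname{core}\big(\operatorname{dom}f-A(\operatorname{dom}g)\big).\tag{3}$$

Whether (3) implies (2) depends on the spaces. For Banach spaces the implication goes back to Rockafellar [15] and Robinson [14]. Attouch and Brézis [1] obtained a refinement from the Krein–Šmulian theorem. Ursescu's open mapping theorem for closed convex relations [19] gives the implication when $X$ is Fréchet and $Y$ is barrelled. Further sufficient conditions appear in [16] and [23, sections 2.7 and 2.8], and [22] shows what can go wrong in incomplete normed spaces. The hypothesis on $Y$ in Ursescu's theorem cannot be weakened, since for $X=\{\theta\}$ its conclusion says that $Y$ is barrelled. It remains to understand the hypothesis on $X$.

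For linear maps, this question led Pták [13] to the $B$-complete spaces, which satisfy the Krein–Šmulian theorem for linear subspaces of the dual. Kelley [11] studied stronger versions of this property. Negative results were then obtained for particular spaces, notably for $\mathcal D$ by Smolyanov [18] and for $\mathcal D'(\Omega)$ by Valdivia [21]. We know of no earlier classification of the spaces satisfying the convex version of either theorem.

We give such a classification when $X^*$ has a bounded resolution, that is, when it is covered by an increasing family of bounded sets indexed by $\mathbb N^{\mathbb N}$. For quasi-complete $X$, Theorem 8 shows that exact calculus with all barrelled perturbation spaces holds in precisely two situations:

- $X$ is a Fréchet space in a finer topology;
- $X$ is a countable union of weakly compact convex sets.

For barrelled $X$ no completeness has to be assumed. Theorem 10 shows that (3) then implies (2) for all barrelled $Y$ if and only if $X$ satisfies the Krein–Šmulian theorem, and if and only if $X$ is a Fréchet space or the strong dual of a reflexive Fréchet space.

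The sufficiency of these conditions follows classical lines; the contribution is their necessity. As in [7], the supremum function governs the other operations, since one exact rule for countable suprema of linear functionals implies all the properties above.

Our construction has a topological antecedent. Banakh and Zdomskyy [2] combined two kinds of fans to show that a sequential topological group of countable cs*-character is metrizable or contains an open $k_\omega$-subgroup. Their theorem does not apply here, because weak* duals need not be sequential and because we must control all convex combinations of the points of a fan. We obtain this control from linear functionals that are bounded below on the whole fan.

Section 2 collects the tools and the sufficient conditions. Section 3 studies the supremum function and, after several lemmas, proves Theorem 8. Section 4 treats the chain rule and the Krein–Šmulian theorem in barrelled spaces, with applications to concrete spaces.

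## 2. Notation and basic tools.

All locally convex spaces are real and separated, and $\mathbb N=\{1,2,\dots\}$. Unless otherwise stated, the dual $X^*$ carries the weak* topology, and boundedness in $X^*$ refers to this topology. We write $\Pr_Y$ for the projection onto a factor $Y$. A point $y$ belongs to $\operatorname{core}C$ if $C-y$ is absorbing.

We denote by $\Gamma(X)$ the set of proper lsc convex functions on $X$, and by $f^*$ the Fenchel conjugate of $f$. For $\varepsilon\ge0$ and $f(z)\in\mathbb R$,

$$\partial_\varepsilon f(z):=\{x^*\in X^*\mid f(x)\ge f(z)+\langle x^*,x-z\rangle-\varepsilon\ \text{ for all }x\in X\}.$$

This set is empty if $f(z)\notin\mathbb R$, and $\partial f:=\partial_0f$. If $f\in\Gamma(X)$, $z\in\operatorname{dom}f$, and $\varepsilon>0$, then [23, Thm. 2.4.11]

$$\sup_{x^*\in\partial_\varepsilon f(z)}\langle x^*,u\rangle=\inf_{s>0}\frac{f(z+su)-f(z)+\varepsilon}{s}\quad\text{for all }u\in X.\tag{4}$$

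For the following notions and facts we refer to [17]. A space is *quasi-complete* if its closed bounded sets are complete, and *semireflexive* if its bounded sets are relatively weakly compact. If $X$ is quasi-complete, then $\sum_n2^{-n}u_n$ converges for every bounded sequence $(u_n)$. Moreover, every bounded subset of $X^*$ is then uniformly bounded on every bounded subset of $X$ (the Banach–Mackey theorem).

A space is *barrelled* if every closed, absolutely convex, absorbing set is a $\theta$-neighborhood. The bounded subsets of its dual are then equicontinuous, hence relatively compact. Conversely, if $(W,H)$ is a separated dual pair and all $\sigma(H,W)$-bounded sets are relatively compact, then $W$ is barrelled for the Mackey topology $\tau(W,H)$. Products of barrelled spaces are barrelled.

We call $D\subset X^*$ *boundedly closed* if it contains the limit of every bounded convergent net of its elements. The space $X$ has the *Krein–Šmulian property* if every boundedly closed convex subset of $X^*$ is closed. For barrelled spaces this is the classical notion. The Krein–Šmulian theorem [17, IV.6.4] states that Fréchet spaces have this property.

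A *bounded resolution* of $X^*$ is a family of bounded sets $K_\alpha$, $\alpha\in\mathbb N^{\mathbb N}$, which covers $X^*$ and satisfies $K_\alpha\subset K_\beta$ whenever $\alpha\le\beta$ coordinatewise (see [10]). There are two basic examples.

- If $X$ has a decreasing base $(U_n)$ of $\theta$-neighborhoods, take for $K_\alpha$ the polar of $U_{\alpha_1}$.
- If $X$ is a union of bounded sets $B_n$, $n\in\mathbb N$, take $K_\alpha:=\{x^*\mid |x^*|\le\alpha_n\text{ on }B_n\text{ for all }n\}$.

The class of spaces whose dual has a bounded resolution is stable under subspaces, separated quotients, countable products, and countable direct sums. It therefore contains the metrizable spaces, their weak* and strong duals, the (DF)- and (LF)-spaces, and countable projective limits of these, such as $\mathcal D'(\Omega)$.

We use the perturbation framework of [15]. A function $\Phi\in\Gamma(X\times Y)$ is *qualified* if

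$$\theta\in\operatorname{core}\Pr\nolimits_Y(\operatorname{dom}\Phi).$$

We say that $X$ *has exact calculus* if, for every barrelled $Y$ and every qualified $\Phi\in\Gamma(X\times Y)$,

$$\partial_\varepsilon\big(\Phi(\cdot,\theta)\big)(z)=\Pr\nolimits_{X^*}\partial_\varepsilon\Phi(z,\theta)\quad\text{for all }z\in X\text{ and }\varepsilon\ge0.\tag{5}$$

The inclusion "$\supset$" always holds. The next two lemmas use standard arguments (compare [1] and [23]), which we include for completeness.

**Lemma 1.** *For any locally convex space $X$, the following are equivalent.*

(i) *$X$ has exact calculus.*

(ii) *For every barrelled $Y$ and every qualified $\Phi\in\Gamma(X\times Y)$,*

$$\inf_{x\in X}\Phi(x,\theta)=\max_{y^*\in Y^*}\big(-\Phi^*(\theta,y^*)\big).\tag{6}$$

(iii) *The Robinson–Ursescu theorem holds on $X$: if $Y$ is barrelled, $C\subset X\times Y$ is closed and convex, $(x_0,y_0)\in C$, and $y_0\in\operatorname{core}\Pr_YC$, then $\Pr_Y(C\cap(U\times Y))$ is a neighborhood of $y_0$ for every neighborhood $U$ of $x_0$.*

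*Proof.* Given $\Phi$, put $h(y):=\inf_x\Phi(x,y)$. If $\Phi$ is qualified, then $h(\theta)<+\infty$. Formula (6) is trivial when $h(\theta)=-\infty$, and otherwise it means that $\partial h(\theta)\neq\emptyset$.

(i) $\Rightarrow$ (ii). Let $h(\theta)$ be finite, take $z$ with $\Phi(z,\theta)<+\infty$, and put $\varepsilon:=\Phi(z,\theta)-h(\theta)$. By (5), there is $y^*$ with $(\theta,y^*)\in\partial_\varepsilon\Phi(z,\theta)$. This says that $y^*\in\partial h(\theta)$.

(ii) $\Rightarrow$ (i). Let $x^*$ belong to the left-hand side of (5). Applying (6) to $\Phi-x^*$, we find $y^*$ such that, for all $(x,y)$,

$$\Phi(x,y)-\langle x^*,x\rangle-\langle y^*,y\rangle\ge\Phi(z,\theta)-\langle x^*,z\rangle-\varepsilon.$$

Thus $(x^*,y^*)\in\partial_\varepsilon\Phi(z,\theta)$.

(ii) $\Rightarrow$ (iii). We may assume that $(x_0,y_0)=(\theta,\theta)$ and that $U$ is closed and convex. Let $\Phi$ be the Minkowski functional of $C':=C\cap(U\times Y)$. Then $\Phi\in\Gamma(X\times Y)$, $h$ is finite and sublinear, and $\{h<1\}\subset\Pr_YC'$. Applying (6) to $\Phi(\cdot,\bar y+\cdot)$ gives $\partial h(\bar y)\ne\emptyset$ for every $\bar y$, so $h$ is lsc. Since $Y$ is barrelled, $\{y\mid h(\pm y)\le1/2\}$ is a $\theta$-neighborhood.

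(iii) $\Rightarrow$ (ii). Choose $z\in X$ and $\rho\in\mathbb R$ with $\Phi(z,\theta)<\rho$. By convexity and the qualification, $(\theta,\rho)$ lies in the core of the projection of $\operatorname{epi}\Phi$ onto the barrelled space $Y\times\mathbb R$. By (iii), $h\le\rho$ near $\theta$. If $h(\theta)$ is finite, the convex function $h$ is therefore continuous and subdifferentiable at $\theta$. ∎

**Lemma 2.** (i) *A space with the Krein–Šmulian property has exact calculus.*

(ii) *A space that is a countable union of weakly compact convex sets has the Krein–Šmulian property.*

(iii) *A space that is Fréchet in a finer topology has exact calculus.*

*Proof.* (i) Let $Y$ be barrelled, let $\Phi$ be qualified, and let $\Phi(z,\theta)$ be finite. For $y\in Y$ choose $s>0$ and $x\in X$ with $\Phi(x,sy)<+\infty$. Every $(x^*,y^*)\in\partial_\varepsilon\Phi(z,\theta)$ satisfies

$$s\langle y^*,y\rangle\le\Phi(x,sy)-\Phi(z,\theta)+\varepsilon-\langle x^*,x-z\rangle .$$

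So, when $x^*$ stays in a bounded set, $y^*$ stays in a bounded, hence relatively compact, subset of $Y^*$. It follows that the convex set $\Pr_{X^*}\partial_\varepsilon\Phi(z,\theta)$ is boundedly closed, and thus closed.

For $\varepsilon>0$, the two sides of (5) have the same support function by (4), so they coincide. If $x^*\in\partial(\Phi(\cdot,\theta))(z)$, then the sets $\{y^*\mid(x^*,y^*)\in\partial_\varepsilon\Phi(z,\theta)\}$, $\varepsilon>0$, are nonempty, compact, and nested. A common point gives (5) for $\varepsilon=0$.

(ii) We may write $X=\bigcup_nQ_n$ with $Q_n$ increasing, absolutely convex, and weakly compact. The topology on $X^*$ of uniform convergence on the sets $Q_n$ is metrizable, and its dual is $X$ by the Mackey–Arens theorem. A boundedly closed convex set is sequentially closed in this topology. Hence it is closed in it, and so weak* closed.

(iii) By (i) and the Krein–Šmulian theorem, (5) holds for the finer topology, in which $\Phi$ is still lsc. Intersect both sides with $X^*$. ∎

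## 3. Exact rules for the subdifferential of the supremum function.

Let $\{f_t\mid t\in T\}\subset\Gamma(X)$ be a nonempty family whose supremum $f$ is proper, and put $T(z):=\{t\in T\mid f_t(z)=f(z)\}$. Let $\Delta(T)$ be the set of all $\lambda\in[0,1]^T$ with $\sum_t\lambda_t=1$, and let $\Delta_0(T)$ consist of those with finite support. For $\lambda\in\Delta(T)$ define

$$f_\lambda(x):=\sum_{t\in T}\lambda_tf_t(x)\ \text{ if }x\in\operatorname{dom}f,\qquad f_\lambda(x):=+\infty\ \text{ otherwise}.$$

The series has a well-defined sum in $[-\infty,f(x)]$. We study the exact rule

$$\partial f(z)=\bigcup\big\{\partial f_\lambda(z)\mid\lambda\in\Delta(T),\ \lambda_t=0\text{ for }t\notin T(z)\big\},\qquad z\in\operatorname{dom}f.\tag{7}$$

The inclusion "$\supset$" is immediate. For finite $T$, equality holds in every locally convex space [23, section 2.8].

For infinite $T$ one has to prevent the weights from escaping to infinity. We call the family *tight* if every set $\Lambda\subset\Delta_0(T)$ satisfying

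$$\inf_{\lambda\in\Lambda}f_\lambda(x)>-\infty\quad\text{for all }x\in\operatorname{dom}f\tag{8}$$

has uniformly small tails. This means that for each $\delta>0$ there is a finite set $S\subset T$ with $\sum_{t\notin S}\lambda_t\le\delta$ for all $\lambda\in\Lambda$. Finite families are tight, and so are sequences with $f_t(x_0)\to-\infty$ at some $x_0\in\operatorname{dom}f$. The next example is the model for our construction.

*Example 1.* Let $X:=\mathbb R^{\mathbb N}\times\mathbb R^{(\mathbb N)}$, where the second factor is the direct sum, and put

$$f_{n,k}(u,v):=\frac{u_n}{k}+kv_n,\qquad(n,k)\in T:=\mathbb N^2.$$

Since $v_n=0$ for large $n$, we have $f\ge0$, and so $\theta\in\partial f(\theta)$. Every $f_\lambda$ is negative at the point $((-1,-1,\dots),\theta)$ of $\operatorname{dom}f$, so (7) fails at $\theta$. Nevertheless, the computation in the proof of Proposition 7 shows that this family is tight.

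We first prove that such examples cannot occur in a space with exact calculus. The perturbation space is obtained by adjoining one vector to a union of Banach spaces, a device familiar from the construction of nonbornological barrelled spaces (compare [20]).

**Lemma 3.** *Let $\{f_t\mid t\in T\}\subset\Gamma(X)$ be tight. There is a barrelled space $W\subset\mathbb R^T$, whose dual is a subspace of $\ell_1(T)$, such that*

$$\Phi(x,w):=\sup_{t\in T}\big(f_t(x)+w_t\big)$$

*has the following properties.*

(i) *$\Phi\in\Gamma(X\times W)$ and $\Pr_W(\operatorname{dom}\Phi)=W$.*

(ii) *If $(x^*,\mu)\in\partial\Phi(z,\theta)$, then $\mu\in\Delta(T)$, $\mu$ vanishes outside $T(z)$, and $x^*\in\partial f_\mu(z)$.*

*In particular, (7) holds if (5) holds with $\varepsilon=0$ for all barrelled $Y$ and all qualified functions on $X\times Y$.*

*Proof.* For $x\in\operatorname{dom}f$ put $v_x(t):=1+f(x)-f_t(x)\ge1$, and consider the Banach space

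$$W_x:=\{w\in\mathbb R^T\mid w/v_x\in c_0(T)\},\qquad\|w\|_x:=\sup_t|w_t|/v_x(t).$$

If $x''$ is the midpoint of $x,x'\in\operatorname{dom}f$, then convexity gives

$$v_x+v_{x'}\le2v_{x''}+f(x)+f(x')-2f(x'').$$

Hence $W_x+W_{x'}\subset W_{x''}$, and $\bigcup_xW_x$ is a linear space. Define

$$W:=\mathbb R\mathbf 1+\bigcup_{x\in\operatorname{dom}f}W_x,\qquad H:=\Big\{\mu\in\mathbb R^T\ \Big|\ \sum_t|\mu_t|v_x(t)<+\infty\text{ for all }x\in\operatorname{dom}f\Big\}.$$

Both spaces contain the finitely supported vectors, so $\langle\mu,w\rangle:=\sum_t\mu_tw_t$ makes them a separated dual pair. We give $W$ the topology $\tau(W,H)$.

To see that $W$ is barrelled, let $\mathcal B\subset H$ be $\sigma(H,W)$-bounded. The uniform boundedness principle in $W_x$ yields

$$\sup_{\mu\in\mathcal B}\sum_t|\mu_t|v_x(t)<+\infty\quad\text{for all }x\in\operatorname{dom}f.\tag{9}$$

After scaling, we may assume that $\sum_t|\mu_t|\le1$ on $\mathcal B$. Fix $t_0\in T$, and let $\Lambda\subset\Delta_0(T)$ consist of the vectors

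$$|\mu|\mathbf 1_S+\Big(1-\sum_{t\in S}|\mu_t|\Big)\mathbf 1_{\{t_0\}},\qquad\mu\in\mathcal B,\quad S\subset T\text{ finite}.$$

Since $f_\lambda(x)=1+f(x)-\sum_t\lambda_tv_x(t)$, condition (8) follows from (9). By tightness, the vectors $|\mu|$, $\mu\in\mathcal B$, have uniformly small tails.

Every net in $\mathcal B$ has a coordinatewise convergent subnet. By (9), its limit belongs to $H$ and the subnet converges at each element of each $W_x$. The estimate on the tails gives convergence at $\mathbf 1$ as well. Thus $\mathcal B$ is relatively compact, and $W$ is barrelled.

(i) The maps $w\mapsto w_t$ are continuous and $\Phi(\cdot,\theta)=f$, so $\Phi\in\Gamma(X\times W)$. If $w\in W_x$, then $w\le v_x$ outside a finite set. Hence $\Phi(x,w+c\mathbf 1)<+\infty$ for every $c\in\mathbb R$.

(ii) We have

$$f(z)+\langle x^*,x-z\rangle+\langle\mu,w\rangle\le\Phi(x,w)\quad\text{for all }(x,w).\tag{10}$$

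Taking $x=z$, first with $w=-\mathbf 1_{\{t\}}$ and then with $w=\pm\mathbf 1$, gives $\mu\in\Delta(T)$. For $x\in\operatorname{dom}f$ and finite $S\subset T$, take $w_t:=f(x)-f_t(x)$ on $S$ and $w_t:=0$ elsewhere. Then $\Phi(x,w)=f(x)$. Letting $S$ increase in (10), we obtain

$$f(z)+\langle x^*,x-z\rangle\le f_\mu(x).$$

For $x=z$ this forces $f_\mu(z)=f(z)$, so $\mu$ vanishes outside $T(z)$. The same inequality then says that $x^*\in\partial f_\mu(z)$. ∎

To reproduce Example 1 in a general space, we need substitutes for its two factors. A *nest* in $X$, or in $X^*$, is a decreasing sequence $(M_n)$ of nonempty absolutely convex sets such that every sequence $(m_n)$ with $m_n\in M_n$ is bounded. The nest is *unbounded* if no $M_n$ is bounded. Subsequences of nests are nests, and a bounded absolutely convex set defines a constant nest.

**Lemma 4.** *Let $X$ be quasi-complete.*

(i) *If $(B_n)$ is a nest in $X$ and $(M_n)$ is a nest in $X^*$, then $M_n$ is uniformly bounded on $B_n$ for some $n$. In particular, each $x\in X$ is bounded on some $M_n$, and each $x^*\in X^*$ is bounded on some $B_n$.*

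(ii) *Let $(M_n)$ be an unbounded nest in $X^*$. After passing to a subsequence, there are $x_n\in X$ such that $|x_n|\le1$ on $M_{n+1}$ and*

$$\big\{(\langle m,x_n\rangle,\dots,\langle m,x_N\rangle)\mid m\in M_n\big\}=\mathbb R^{N-n+1}\quad\text{whenever }n\le N.\tag{11}$$

*The same holds with the roles of $X$ and $X^*$ exchanged.*

*Proof.* (i) Otherwise there are $b_n\in B_n$ and $m_n\in M_n$ with $|\langle m_n,b_n\rangle|>n$. Both sequences are bounded, which contradicts the Banach–Mackey theorem.

(ii) Some element of $X$ is unbounded on $M_1$, and by (i) it is bounded on a later member of the nest. Repeating this argument, relabeling, and scaling, we obtain $x_n$ unbounded on $M_n$ with $|x_n|\le1$ on $M_{n+1}$.

Consider a combination $\sum_{j=n}^lc_jx_j$ with $c_l\ne0$. On $M_l\subset M_n$, its last term is unbounded and the other terms are bounded. So no nonzero linear form is bounded on the left-hand side of (11). This set is absolutely convex, and hence it is the whole space. The symmetric statement has the same proof, because weakly bounded subsets of $X$ are bounded. ∎

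The bounded resolution enters only through the following lemma. The sets $C_s$ in its proof are a standard tool for such families (see [4] and [10]).

**Lemma 5.** *Let $X$ be quasi-complete, and let $X^*$ have a bounded resolution.*

(i) *If $X^*$ has no unbounded nest, then $X$ is a Fréchet space in a finer topology.*

(ii) *If $X$ has no unbounded nest, then $X$ is a countable union of bounded sets.*

*Proof.* We may assume that the sets $K_\alpha$ of the resolution are nonempty and absolutely convex. For a finite sequence $s$ of positive integers, put

$$C_s:=\bigcup\{K_\beta\mid\beta\text{ extends }s\}.$$

This union is directed, so $C_s$ is absolutely convex. Write $\alpha|n:=(\alpha_1,\dots,\alpha_n)$. Then $K_\alpha\subset C_{\alpha|n}$, and $(C_{\alpha|n})_n$ is a nest. Indeed, if $m_n\in K_{\beta^n}$ with $\beta^n|n=\alpha|n$, then $\gamma:=\sup_n\beta^n$ has finite coordinates, and all $m_n$ lie in $K_\gamma$.

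(i) Each of these nests has a bounded member, so the bounded sets among the $C_s$ cover $X^*$. The corresponding seminorms $q_s(x):=\sup_{m\in C_s}|\langle m,x\rangle|$ define a metrizable topology $\tau$ on $X$. Every $\tau$-bounded set is weakly bounded, hence bounded in $X$. Since metrizable spaces are bornological, $\tau$ is finer than the topology of $X$. A $\tau$-Cauchy sequence therefore converges in $X$. It also converges for $\tau$, because each $q_s$ is lsc on $X$.

(ii) Fix $x\in X$, and enumerate as $s_1,s_2,\dots$ the finite sequences $s$ for which $x$ is bounded on $C_s$. By Lemma 4(i), the sets $C_{s_j}$ cover $X^*$. Put

$$B_n:=\{u\in X\mid|u|\le1\text{ on }C_{s_1}\cup\dots\cup C_{s_n}\}.$$

Any sequence $u_n\in B_n$ is weakly bounded, so $(B_n)$ is a nest. Hence some $B_n$ is bounded, and $x$ belongs to an integer multiple of it. Each $B_n$ is determined by finitely many finite sequences, so only countably many sets arise as $x$ varies. ∎

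The next lemma provides the substitute for the terms $u_n/k$ in Example 1. Its first case uses Eidelheit's interpolation argument [6], and its second uses the triangular sequences of James [9]. For $\kappa\in\mathbb N^{\mathbb N}$ we write

$$T_\kappa:=\{(n,k)\in\mathbb N^2\mid k\le\kappa_n\}.$$

**Lemma 6.** *Let $X$ be quasi-complete, and suppose that $X$ has an unbounded nest or is not semireflexive. Let $(M_n)$ be a nest in $X^*$. Then there are a set $B\subset X$, an integer $n_0$, and functionals $p_{n,k}\in X^*$, $(n,k)\in\mathbb N^2$, such that:*

(i) *$|\langle m,u\rangle|\le1$ for all $m\in M_{n_0}$ and $u\in B$;*

(ii) *for every $n$, $\theta$ is a cluster point of $(p_{n,k})_k$;*

(iii) *for every $\kappa\in\mathbb N^{\mathbb N}$ there is $u_\kappa\in B$ with $\langle p_{n,k},u_\kappa\rangle\ge0$ on $\mathbb N^2$ and $\langle p_{n,k},u_\kappa\rangle\ge2^n$ on $T_\kappa$.*

*Proof.* It suffices to obtain (i) with some bound $c>0$ in place of $1$, since we can then replace $B$ by $c^{-1}B$ and $p_{n,k}$ by $cp_{n,k}$.

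*Case 1: $X$ has an unbounded nest $(B_n)$.* By Lemma 4, after passing to a subsequence of $(B_n)$, some $M_{n_0}$ is uniformly bounded on $B:=\operatorname{cl}B_1$, and there are $e_n\in X^*$ with

$$e_n(B_n)=\mathbb R,\qquad|e_n|\le1\text{ on }B_{n+1}.$$

Put $p_{n,k}:=e_n/k$, so that (ii) holds. Given $\kappa$, choose successively $b_n\in B_n$ with

$$\Big\langle e_n,\sum_{j\le n}2^{-j}b_j\Big\rangle=2^n\kappa_n+1.$$

The sequence $(b_j)$ is bounded, so $u_\kappa:=\sum_j2^{-j}b_j$ exists and belongs to $B$. Since $|\langle e_n,b_j\rangle|\le1$ for $j>n$, we have $\langle e_n,u_\kappa\rangle\ge2^n\kappa_n$. This gives (iii).

*Case 2: $X$ is not semireflexive.* Let $B$ be a closed, bounded, absolutely convex set which is not weakly compact. By Lemma 4(i), some $M_{n_0}$ is uniformly bounded on $B$. By Tychonoff's theorem, the pointwise closure of $B$ in the algebraic dual of $X^*$ contains a functional $\xi\notin X$.

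There is an absolutely convex equicontinuous set $K\subset X^*$ such that

$$\sup_{p\in K}|\xi(p)-\langle p,x\rangle|>1\quad\text{for all }x\in X.\tag{12}$$

Otherwise $\xi$ would be a limit of elements of $X$, uniformly on equicontinuous sets, and would belong to the completion of $X$. But $B$ is complete and convex, hence weakly closed in the completion, and we would get $\xi\in B$.

For every finite set $F\subset X$ there is $p\in K\cap F^\perp$ with $\xi(p)=1$. If not, then $|\xi|\le1$ on $K\cap F^\perp$. The Hahn–Banach theorem then gives a linear form $\eta$ on $\operatorname{span}K$ which agrees with $\xi$ on $F^\perp\cap\operatorname{span}K$ and satisfies $|\eta|\le1$ on $K$. On $\operatorname{span}K$, the difference $\xi-\eta$ coincides with an element of $\operatorname{span}F$, contrary to (12).

We can therefore choose alternately $p_k\in K\cap\{b_1,\dots,b_{k-1}\}^\perp$ with $\xi(p_k)=1$, and $b_k\in B$ with $\langle p_i,b_k\rangle\ge1/2$ for $i\le k$. Thus

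$$\langle p_k,b_j\rangle\ge\tfrac12\ \text{ if }k\le j,\qquad\langle p_k,b_j\rangle=0\ \text{ if }k>j.$$

The equicontinuous sequence $(p_k)$ has a cluster point $\bar p$, which vanishes at every $b_j$. Properties (ii) and (iii) now hold for

$$p_{n,k}:=2\cdot4^n(p_k-\bar p),\qquad u_\kappa:=\sum_j2^{-j}b_{\kappa_j}\in B.$$

Indeed, all terms of the series $\langle p_{n,k},u_\kappa\rangle$ are nonnegative, and the term $j=n$ is at least $2^n$ when $k\le\kappa_n$. ∎

We now combine the two ingredients. No countability assumption is needed at this stage.

**Proposition 7.** *Let $X$ be quasi-complete. Suppose that $X^*$ has an unbounded nest, and that $X$ has an unbounded nest or is not semireflexive. Then there is a tight family of continuous linear functionals $f_t$, $t\in T:=\mathbb N^2$, such that*

$$\theta\in\partial f(\theta)\qquad\text{and}\qquad\theta\notin\partial f_\lambda(\theta)\ \text{ for all }\lambda\in\Delta(T).$$

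*Proof.* Let $(M_n)$ be an unbounded nest in $X^*$, and take $B$ and $p_{n,k}$ from Lemma 6. After passing to a subsequence of the nest, we may assume that $n_0=1$ and that there are vectors $x_n$ as in Lemma 4(ii).

In each row $(p_{n,k})_k$, keep only the terms satisfying

$$|\langle p_{n,k},x_j\rangle|\le1\quad\text{for all }j<n,\tag{13}$$

and renumber them in increasing order. Since (13) defines a $\theta$-neighborhood, property (ii) of Lemma 6 is preserved. Property (iii) is preserved too: apply its original version to the sequence whose $n$th term is the old index of the $\kappa_n$th retained element of row $n$.

By (11), we can choose $m_{n,k}\in M_n$ such that

$$a_{n,k}:=p_{n,k}+\tfrac1n\,m_{n,k}$$

satisfies

$$\langle a_{n,k},x_n\rangle=k,\qquad\langle a_{n,k},x_j\rangle=0\quad\text{for }n<j\le n+k.\tag{14}$$

Put $f_{n,k}:=\langle a_{n,k},\cdot\rangle$ and $f:=\sup_{n,k}f_{n,k}$. We record three properties.

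(a) *$f\ge0$ on $X$.* Given $x$, there is $c$ such that $|x|\le c$ on $M_n$ for all large $n$. For each such $n$, choose $k$ with $|\langle p_{n,k},x\rangle|\le1/n$. Then $f(x)\ge-(c+1)/n$, and we let $n\to\infty$.

(b) *For each $j$ there is $c_j\ge0$ with $|f_{n,k}(x_j)|\le c_j$ whenever $n\ne j$, while $f_{j,k}(x_j)=k$.* For $n>j$ we have $m_{n,k}\in M_{j+1}$, so (13) gives $|f_{n,k}(x_j)|\le2$. For $n<j$, (14) gives $f_{n,k}(x_j)=0$ unless $n+k<j$, which leaves finitely many pairs.

(c) *For each $\kappa$, we have $f_{n,k}(u_\kappa)\ge-1$ on $T$ and $f_{n,k}(u_\kappa)\ge2^n-1$ on $T_\kappa$.* This follows from parts (i) and (iii) of Lemma 6.

By (b) and (c), the points $-x_j$ and $-u_\kappa$ belong to $\operatorname{dom}f$, and every $\lambda\in\Delta(T)$ satisfies

$$f_\lambda(-x_j)\le c_j-\sum_kk\lambda_{j,k},\qquad f_\lambda(-u_\kappa)\le1-\sum_{(n,k)\in T_\kappa}2^n\lambda_{n,k}.\tag{15}$$

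To prove tightness, let a nonempty set $\Lambda\subset\Delta_0(T)$ satisfy (8), and let $\delta>0$. The first inequality in (15) gives

$$\beta_n:=\sup_{\lambda\in\Lambda}\sum_kk\lambda_{n,k}<+\infty\quad\text{for every }n.$$

Choose positive integers $\kappa_n\ge2^n\beta_n/\delta$. Every $\lambda\in\Lambda$ then has mass at most $\sum_n\beta_n/\kappa_n\le\delta$ outside $T_\kappa$. For this $\kappa$, the second inequality in (15) gives

$$\gamma:=\sup_{\lambda\in\Lambda}\sum_{(n,k)\in T_\kappa}2^n\lambda_{n,k}<+\infty.$$

Choose $N$ with $2^{-N}\gamma\le\delta$. Every $\lambda\in\Lambda$ has mass at most $2\delta$ outside the finite set $\{(n,k)\in T_\kappa\mid n\le N\}$. Hence the family is tight.

Finally, (a) and $f(\theta)=0$ give $\theta\in\partial f(\theta)$. Given $\lambda\in\Delta(T)$, choose $\kappa$ such that $T_\kappa$ has $\lambda$-mass greater than $1/2$. By (15), $f_\lambda(-u_\kappa)<0=f_\lambda(\theta)$, and so $\theta\notin\partial f_\lambda(\theta)$. ∎

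We can now state the main result.

**Theorem 8.** *Let $X$ be a quasi-complete locally convex space whose dual has a bounded resolution. The following are equivalent.*

(i) *$X$ is a Fréchet space in a finer topology, or $X$ is a countable union of weakly compact convex sets.*

(ii) *$X$ has exact calculus.*

(iii) *The duality formula (6) holds for every barrelled $Y$ and every qualified $\Phi\in\Gamma(X\times Y)$.*

(iv) *The Robinson–Ursescu theorem holds on $X$, in the sense of Lemma 1(iii).*

(v) *The supremum rule (7) holds for every tight family in $\Gamma(X)$.*

(vi) *Rule (7) holds at $z=\theta$ for every countable tight family of continuous linear functionals.*

*Proof.* Lemma 2 gives (i) $\Rightarrow$ (ii), and Lemma 1 gives the equivalence of (ii), (iii), and (iv). Lemma 3 gives (ii) $\Rightarrow$ (v), and (v) $\Rightarrow$ (vi) is trivial.

Suppose that (i) fails. By Lemma 5(i), $X^*$ has an unbounded nest. If $X$ were semireflexive and had no unbounded nest, then by Lemma 5(ii) it would be covered by countably many bounded sets. Their closed convex hulls would be weakly compact, contrary to our assumption. So Proposition 7 applies, and (vi) fails. ∎

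Outside the two classes in (i), even the equality of the optimal values in (6) is lost.

**Corollary 9.** *Let $X$ be as in Theorem 8, and suppose that condition (i) of that theorem fails. Then there are a barrelled sequence space $W$ and a sublinear function $\Phi\in\Gamma(X\times W)$ such that*

$$\Pr\nolimits_W(\operatorname{dom}\Phi)=W,\qquad\min_{x\in X}\Phi(x,\theta)=0,\qquad\Phi^*(\theta,\mu)=+\infty\ \text{ for all }\mu\in W^*.$$

*Proof.* Apply Lemma 3 to the family of Proposition 7. Only the last assertion needs proof. Since $\Phi$ is sublinear, $\Phi^*(\theta,\mu)<+\infty$ would imply $(\theta,\mu)\in\partial\Phi(\theta,\theta)$. Lemma 3(ii) would then give $\mu\in\Delta(T)$ and $\theta\in\partial f_\mu(\theta)$, which is impossible. ∎

The assumption on the dual cannot be omitted from Theorem 8.

*Example 2.* Let $I$ be uncountable, let $\Sigma\subset\mathbb R^I$ consist of the countably supported vectors, and give $X:=\mathbb R^{(I)}$ the topology $\sigma(X,\Sigma)$. Every bounded subset of $X$ is finite-dimensional. Hence $X$ is quasi-complete, is not a countable union of bounded sets, and has no finer metrizable locally convex topology. On the other hand, closures in $X^*=\Sigma$ are given by limits of sequences [12]. Thus $X$ has the Krein–Šmulian property and, by Lemma 2, exact calculus.

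## 4. The chain rule and the Krein–Šmulian theorem.

We return to formulas (1) and (2). In this section $A:X\to Y$ is a continuous linear map, $g\in\Gamma(X)$, and $f\in\Gamma(Y)$. For a convex set $D\subset X^*$, let $\operatorname{bcl}D$ denote the smallest boundedly closed convex set containing $D$.

**Theorem 10.** *Let $X$ be a barrelled space whose dual has a bounded resolution. The following are equivalent.*

(i) *$X$ is a Fréchet space or the strong dual of a reflexive Fréchet space.*

(ii) *$X$ has the Krein–Šmulian property.*

(iii) *For every locally convex space $Y$ and all $A$, $g$, $f$, and $z$,*

$$\partial(g+f\circ A)(z)=\bigcap_{\varepsilon>0}\operatorname{bcl}\big(\partial_\varepsilon g(z)+A^*\partial_\varepsilon f(Az)\big).$$

(iv) *$X$ has exact calculus.*

(v) *For every barrelled space $Y$ and all $A$, $g$, and $f$ satisfying (3), the exact rule (2) holds at every $z\in X$.*

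*Proof.* (i) $\Rightarrow$ (ii). For Fréchet spaces this is the Krein–Šmulian theorem. The strong dual of a reflexive Fréchet space is covered by the polars of countably many $\theta$-neighborhoods. These polars are weakly compact, so Lemma 2(ii) applies.

(ii) $\Leftrightarrow$ (iii). Under (ii), $\operatorname{bcl}$ and $\operatorname{cl}$ agree on convex sets, and (iii) is formula (1), that is, [7, Cor. 14]. Conversely, let $D\subset X^*$ be nonempty, convex, and boundedly closed. Take

$$Y:=\mathbb R^D,\qquad Ax:=(\langle d,x\rangle)_{d\in D},\qquad f(y):=\sup_{d\in D}y_d,\qquad g:=0.$$

For every $\varepsilon>0$ we have $\partial_\varepsilon f(\theta)=\Delta_0(D)$, and hence $A^*\partial_\varepsilon f(\theta)=D$. Since $\partial(f\circ A)(\theta)=\operatorname{cl}D$, (iii) shows that $D$ is closed.

(ii) $\Rightarrow$ (iv). This is Lemma 2(i).

(iv) $\Rightarrow$ (v). By (3), $\Phi(x,y):=g(x)+f(Ax+y)$ is qualified. The substitution $v=Ax+y$ shows that $(x^*,y^*)\in\partial\Phi(z,\theta)$ if and only if $y^*\in\partial f(Az)$ and $x^*-A^*y^*\in\partial g(z)$. So (2) follows from (5).

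(v) $\Rightarrow$ (i). We first show, by the classical argument from the theory of $B$-complete spaces, that $X$ is complete. Suppose that $\xi$ belongs to the completion of $X$ but not to $X$. Then $H:=\{x^*\in X^*\mid\xi(x^*)=0\}$ is a proper subspace of $X^*$ which separates the points of $X$. Bounded subsets of $H$ are equicontinuous on $X$, and $\xi$ is weak* continuous on equicontinuous sets. Hence their closures are compact and contained in $H$. It follows that $Y:=(X,\tau(X,H))$ is barrelled and that the identity $A:X\to Y$ is continuous. Let $g:=0$, and let $f$ be the indicator function of $\{\theta\}$. Then (3) holds, but (2) at $\theta$ reads $X^*=H$, a contradiction.

Next, let $Y$ be barrelled and let $\Phi\in\Gamma(X\times Y)$ be qualified. Apply (v) to the barrelled space $X\times Y$, with $Ax:=(x,\theta)$, $g:=0$, and $f:=\Phi$. This gives (5) for $\varepsilon=0$. By Lemma 3, condition (v) of Theorem 8 holds, and therefore so does condition (i) of that theorem.

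If $X$ has a finer Fréchet topology, then the two topologies coincide, because a continuous linear map from a Fréchet space onto a barrelled space is open.

Otherwise $X$ is a countable union of weakly compact convex sets. Let $F$ be $X^*$ with the metrizable topology from the proof of Lemma 2(ii), so that the dual of $F$ is $X$. Since $X$ is barrelled, the bounded subsets of $F$ are relatively weakly compact. Thus $F$ is semireflexive, hence quasi-complete. Being metrizable, it is a reflexive Fréchet space. Finally, the barrelled space $X$ carries the topology of uniform convergence on the bounded subsets of $F$, so it is the strong dual of $F$. ∎

In the next corollary, $\Omega$ is a nonempty open subset of $\mathbb R^d$, and all spaces carry their usual inductive, strong, or product topologies. For $\mathcal D$ and $\mathcal D'$, the failure of the Krein–Šmulian property is already contained in [18] and [21].

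**Corollary 11.** (i) *The conditions of Theorem 10 fail for $\mathcal D(\Omega)$, $\mathcal D'(\Omega)$, $C_c(\Omega)$, $\mathcal S(\mathbb R^d)\times\mathcal S'(\mathbb R^d)$, and $E\times\mathbb R^{(\mathbb N)}$, where $E$ is any Fréchet space other than a reflexive Banach space.*

(ii) *The direct sum of an infinite sequence of nonzero Fréchet spaces satisfies these conditions if and only if every summand is a reflexive Banach space.*

*Proof.* All these spaces are barrelled and nonmetrizable, and their duals have bounded resolutions. By Theorem 10 and Lemma 2(ii), such a space satisfies the conditions if and only if it is a countable union of weakly compact convex sets. In that case, by Baire's theorem, each of its Fréchet subspaces is a reflexive Banach space.

The spaces in (i) contain, respectively, the smooth functions supported in a fixed closed ball, a copy of $\mathbb R^{\mathbb N}$, the continuous functions supported in a fixed closed ball, $\mathcal S(\mathbb R^d)$, and $E$. None of these is a reflexive Banach space. The same argument gives the necessity in (ii). Conversely, a countable direct sum of reflexive Banach spaces is covered by countably many finite sums of closed balls, and these are weakly compact. ∎

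The classification depends on allowing convex sets, and not only linear subspaces.

*Example 3.* The space $X=\mathbb R^{\mathbb N}\times\mathbb R^{(\mathbb N)}$ is known to be $B$-complete. To check this, let $H$ be a boundedly closed linear subspace of $X^*=\mathbb R^{(\mathbb N)}\times\mathbb R^{\mathbb N}$. The space $H_0:=\{v\mid(\theta,v)\in H\}$ is sequentially closed in $\mathbb R^{\mathbb N}$, hence closed. Let $S$ be the projection of $H$ onto $\mathbb R^{(\mathbb N)}$, and choose a linear map $L:\mathbb R^{(\mathbb N)}\to\mathbb R^{\mathbb N}$ with $(u,Lu)\in H$ for $u\in S$. All linear forms on $\mathbb R^{(\mathbb N)}$ are weak* continuous, so $S$ is closed and $L$ is continuous. Hence

$$H=\{(u,v)\mid u\in S,\ v-Lu\in H_0\}$$

is closed. By Pták's theorem [13], every continuous linear map from $X$ onto a barrelled space is open. By Corollary 11 and Lemma 1, this conclusion does not extend to closed convex relations.

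**Concluding remarks.** (1) Theorems 8 and 10 concern rules that are valid for all barrelled perturbation spaces. They do not exclude exact rules on other spaces $X$ when $Y$ is restricted further, for instance to Banach spaces. Conditions (v) and (vi) of Theorem 8 and condition (ii) of Theorem 10 involve no auxiliary space.

(2) Formula (1) holds in every locally convex space. For barrelled spaces whose dual has a bounded resolution, Theorem 10 determines when its closure can always be reached through bounded nets. Outside the two classes in that theorem, even a transfinite iteration of bounded limits and convex combinations can miss a subgradient.

(3) Example 2 is not barrelled, and we do not know whether the bounded resolution can be omitted from Theorem 10. Without it, the proof of that theorem and Proposition 7 still show the following: a barrelled space with exact calculus is complete, and either its dual has no unbounded nest, or the space is reflexive and has no unbounded nest itself.
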